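# Near-Optimal Sample Complexity in Polynomial Time for Non-Smooth Non-Convex Regularized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much data is needed to find an $\epsilon$-stationary point of the expected loss of a linear predictor plus a non-smooth non-convex regularizer. The best dimension-free bound known for this problem is $O(\epsilon^{-3})$, and it is optimal for methods which treat the loss as a black box. We give a polynomial-time algorithm using $\tilde O(\epsilon^{-2})$ samples and $\tilde O(\epsilon^{-2})$ proximal operations. The bounds hold in every dimension, for every smooth Lipschitz loss, and for every closed regularizer. The sample bound is optimal up to logarithmic factors, already for the Lorenz loss with the log-sum penalty.

## 1. Introduction

This paper concerns the problem
$$\min_{w\in\mathbb R^d}\ h(w):=f(w)+g(w),\tag{1}$$
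where the regularizer $g$ is accessed through its proximal operator, and $f$ is the expected loss of a linear predictor,
$$f(w):=\mathbb E_{\xi}\big[\ell(w^Tx,y)\big].\tag{2}$$
The example $\xi=(x,y)$ has an unknown distribution $P$. The loss $\ell$ is smooth, and neither $\ell$ nor $g$ needs to be convex.

Our starting point is the work of Metel and Takeda (2019). They were motivated by sparse and robust classification, which combines a loss such as the sigmoid, Savage or Lorenz loss with a penalty such as SCAD, MCP or log-sum. For general smooth $f$ and Lipschitz $g$, they reached an $\epsilon$-stationary point with $O(\epsilon^{-5})$ gradient calls; see also Xu et al. (2019a). Xu et al. (2019b) reduced this to $O(\epsilon^{-4})$ with mini-batches, and to $O(\epsilon^{-3})$ with the variance reduction of Nguyen et al. (2017) and Fang et al. (2018). Arjevani et al. (2023) showed that these two rates are optimal for the corresponding black-box oracles. Their hard instances are not linear models, so the complexity of the motivating problem remained between $\epsilon^{-2}$ and $\epsilon^{-3}$.

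The rate $\tilde O(\epsilon^{-2})$ is known for convex problems (Allen-Zhu, 2018; Foster et al., 2019). Without convexity, uniform convergence of gradients (Mei et al., 2018; Foster et al., 2018) costs an extra factor of either the dimension or the squared radius of the search region. This radius can be of order $1/\epsilon$. The closest work is that of Arora et al. (2023), who state a dimension-free rate for non-convex linear models with $g\equiv0$ whose non-private part is $\tilde O(\epsilon^{-2})$. They optimize over a random subspace, which preserves neither the proximal operator nor the stationary points of a sparse regularizer. We know of no efficient dimension-free method improving on $\epsilon^{-3}$ for (1)–(2), even when $g$ is the $l_1$-norm.

Our contributions are as follows.

- We show that $\nabla f$ can be tracked along any adaptively chosen sequence of $T$ points using $\tilde O(T)$ samples in total. The sum of all squared errors is, in expectation, at most a polylogarithmic term plus a multiple of the sum of the squared step lengths (Theorem 6).
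- We deduce a polynomial-time algorithm for (1)–(2) with $\tilde O(\epsilon^{-2})$ samples and proximal operations (Corollary 8). Finding a stationary point therefore needs about as much data as estimating a single gradient.
- We show that the gradient call complexity of the application in Metel and Takeda (2019) is $\tilde\Theta(\epsilon^{-2})$ (Section 6).

**Table 1.** Complexities for problem (1)–(2).

| Algorithm | Reference | Samples | Proximal operations |
|---|---|---|---|
| MBSGA (Lipschitz $g$) | Metel and Takeda (2019) | $O(\epsilon^{-5})$ | $O(\epsilon^{-4})$ |
| MB-SPG | Xu et al. (2019b) | $O(\epsilon^{-4})$ | $O(\epsilon^{-2})$ |
| SPGR | Xu et al. (2019b) | $O(\epsilon^{-3})$ | $O(\epsilon^{-2})$ |
| TPGA | Corollary 8 | $\tilde O(\epsilon^{-2})$ | $\tilde O(\epsilon^{-2})$ |
| Any algorithm | Theorem 10 | $\Omega(\epsilon^{-2})$ | |

**Remark.** Our algorithm saves data by reusing it. It performs more arithmetic than SPGR, and its logarithmic factors are large. We make no claim about its performance in practice.

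## 2. Preliminaries

Let $\|\cdot\|$ be the Euclidean norm, and let $\ell'$ be the derivative of $\ell$ in its first argument. We assume that $f$ is finite and that
$$\|x\|\le1,\qquad |\ell'(a,y)|\le G,\qquad |\ell'(a,y)-\ell'(b,y)|\le L|a-b|.\tag{3}$$
Then $f$ is $L$-smooth. The label $y$ may lie in any measurable space, and we can evaluate $\ell'(\cdot,y)$ for each label drawn.

The function $g$ is proper and lower semicontinuous, and we can compute an element of
$$\operatorname{prox}_{\lambda g}(w):=\operatorname*{argmin}_u\Big\{\tfrac1{2\lambda}\|u-w\|^2+g(u)\Big\}.$$
We start at the origin, since a translation can be absorbed into $g$ and $y$, and we assume $h(0)-\inf h\le\Delta<\infty$.

The limiting subdifferential satisfies $\partial h=\nabla f+\partial g$ (Rockafellar and Wets, 2009, Exercise 8.8(c)). We seek $\bar w$ with
$$\mathbb E\big[\operatorname{dist}(0,\partial h(\bar w))\big]\le\epsilon\qquad\text{and}\qquad \Pr\big(h(\bar w)\le h(0)+\epsilon^2/L\big)\ge0.99.\tag{4}$$
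The first condition is the criterion of Metel and Takeda (2019). We add the second because robust losses and concave penalties flatten at infinity, where poor points can have small gradients.

We write $Pq=\int q\,dP$, and $P_nq$ for an average over a sample of size $n$. The letter $C$ denotes universal constants. Throughout, $T=2^J$ with $J\ge1$, and
$$m:=J+1,\qquad \Lambda:=\log_2(8Tn).$$
The following identity underlies the analysis of least mean squares filters (Kivinen et al., 2006).

**Property 1.** *Let $a,\hat\mu,\mu$ be vectors, let $\beta>0$, and put $\alpha=(a-\hat\mu)/\beta$. If $\alpha^T(\mu-\hat\mu)\le\Gamma+\frac\beta2\|\alpha\|^2$, then*
$$\|\hat\mu-\mu\|^2\le\|a-\mu\|^2+2\beta\Gamma.$$

*Proof.* Expand $\|a-\mu\|^2=\|\beta\alpha-(\mu-\hat\mu)\|^2$. ∎

## 3. Auxiliary estimates of scalar means

We first estimate the means of $T$ functions $q_t$ with values in $[-1,1]$. Each $q_t$ may depend on the earlier answers and on independent randomness. This is the setting of adaptive data analysis (Dwork et al., 2015). For accuracy $\epsilon$, the classical upper and lower bounds are $\tilde O(\sqrt T/\epsilon^2)$ (Bassily et al., 2016) and $\Omega(\sqrt T/\epsilon)$ (Steinke and Ullman, 2015). The gap between them is the subject of recent work by Gribelyuk et al. (2026).

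We need a mean-square guarantee with $\tilde O(\sqrt T/\epsilon+1/\epsilon^2)$ samples. We include a proof to be self-contained, and claim no priority for this rate. The proof uses the posterior viewpoint of Jung et al. (2020) and Rényi composition (Mironov, 2017).

In Algorithm 1, each sample is reweighted to agree with the next one, which is consulted half as often. Here $\operatorname{clip}$ is the projection onto $[-1,1]$, and $P^j_n$ is the average over $\mathcal S_j$. Only the values of $\Theta^j$ on $\mathcal S_j$ need to be stored.

> **Algorithm 1: Holdout**
>
> Set $\nu=4\Lambda\sqrt T/n+1/\sqrt n$. Draw independent samples $\mathcal S_0,\dots,\mathcal S_J\sim P^n$, and set $\Theta^0,\dots,\Theta^J$ to the zero function.
>
> On receiving $q_t$:
> 1. For every $j$, put $a^j_t=P^j_n[(1+\operatorname{clip}\Theta^j)q_t]+\nu\zeta^j_t$, with a fresh $\zeta_t^j\sim\mathcal N(0,1)$.
> 2. Independently draw $H_t\in\{0,\dots,J\}$ with $\Pr(H_t\ge j)=2^{-j}$.
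> 3. For $j<H_t$, add $(a^{j+1}_t-a^j_t)q_t$ to $\Theta^j$.
> 4. Return $a^0_t$.

**Lemma 2.** *Algorithm 1 satisfies $\frac1T\sum_{t}\mathbb E(a^0_t-Pq_t)^2\le(12m\nu)^2$.*

*Proof.* Let $\mu_t=Pq_t$ and $e_j^2=\frac1T\sum_t\mathbb E(a_t^j-\mu_t)^2$. For a random vector $u$, define
$$\|u\|_{(i)}^2=\frac{2^i}T\,\mathbb E\sum_{t:H_t\ge i}u_t^2.$$
Since $H_t$ is independent of $a^j_t-\mu_t$, we have $\|a^j-\mu\|_{(i)}=e_j$ for all $i,j\le J$.

*The posterior.* Fix $j$. Let $\mathcal W$ consist of all randomness except $\mathcal S_j$ and $(\zeta^j_t)_t$. The sample $\mathcal S_j$ affects the run only through $\mathbf a=(a^j_t)_{t:H_t\ge j}$, whose length we call $N_j$. Thus $(\mathcal W,\mathbf a)$ determines every $q_t$ and every function $\Theta^j_t$, the value of $\Theta^j$ at the start of round $t$.

Given $\mathcal W$ and $\mathcal S_j=s$, the density $\mathsf p(\mathbf a|s)$ is a product of conditional Gaussian densities of variance $\nu^2$. Changing one point of $s$ moves each conditional mean by at most $4/n$. Put $\eta=16/(n\nu)^2$. For samples $s,s'$ differing in one point and any $k\ge1$, integrating the coordinates in reverse order gives
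$$\int \mathsf p(\mathbf a|s')^k\,\mathsf p(\mathbf a|s)^{1-k}\,d\mathbf a\le e^{k(k-1)\eta N_j/2}.$$

Let $Q$ be the law of a point of $\mathcal S_j$ given $(\mathcal W,\mathbf a)$. By symmetry it is the same for all $n$ points. Let $\mathsf p(\mathbf a|\xi)$ be the density given that the first point is $\xi$, and let $\mathsf p(\mathbf a)$ be the marginal density. Bayes' rule gives $r(\xi):=\frac{dP}{dQ}(\xi)=\mathsf p(\mathbf a)/\mathsf p(\mathbf a|\xi)$. By joint convexity of $(u,v)\mapsto u^kv^{1-k}$,
$$\mathbb E[Qr^k\mid\mathcal W]=\iint \mathsf p(\mathbf a)^k\,\mathsf p(\mathbf a|\xi)^{1-k}\,d\mathbf a\,dP(\xi)\le e^{k(k-1)\eta N_j/2}.$$
The choice of $\nu$ ensures $\eta\le1/(\Lambda^2T)$ and $\eta\le16\nu^2$. Put $\chi=Q(r-1)^2$. Taking $k=2$ and $k=\Lambda$ yields
$$\mathbb E[\chi\mid\mathcal W]\le2\eta N_j,\qquad \mathbb E\,Q(r-2)_+^2\le2^{2-\Lambda}\,\mathbb E\,Qr^\Lambda\le\frac1{Tn}.\tag{5}$$

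For $H_t\ge j$, conditioning step 1 on $(\mathcal W,\mathbf a)$ gives $a^j_t=\hat\mu_t+b_t$, where
$$\hat\mu_t=Q[(1+\operatorname{clip}\Theta^j_t)q_t],\qquad b_t=\mathbb E[\nu\zeta^j_t\mid\mathcal W,\mathbf a].$$
By Jensen's inequality, $\|b\|_{(i)}\le\nu$ for $i\ge j$.

*The last level.* If $j=J$, then $\Theta^J\equiv0$, so $(\hat\mu_t-\mu_t)^2=(Q[(1-r)q_t])^2\le\chi$. Since $N_J$ is binomial with mean one, $\mathbb E[N_J\chi]\le2\eta\,\mathbb EN_J^2\le4\eta$. Hence $e_J\le9\nu$.

*The other levels.* Let $j<J$, and restrict all sums and vectors to the rounds with $H_t>j$. Put $\alpha_t=a^{j+1}_t-a^j_t$, $r^\circ=\min(r,2)$ and $\mu^\circ_t=Q[r^\circ q_t]$.

The function $u\mapsto\max_{c\in[0,2]}\{cu-\frac12(c-1)^2\}$ vanishes at zero and has the $1$-Lipschitz derivative $1+\operatorname{clip}u$. Applying the smoothness inequality along the updates of $\Theta^j$ gives, pointwise,
$$r^\circ\sum_t\alpha_tq_t-\tfrac12(r^\circ-1)^2\le\sum_t\alpha_t(1+\operatorname{clip}\Theta^j_t)q_t+\tfrac12\|\alpha\|^2.$$
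Integrating against $Q$ gives $\alpha^T(\mu^\circ-\hat\mu)\le\frac12\chi+\frac12\|\alpha\|^2$. As $\alpha=(a^{j+1}-b)-\hat\mu$, Property 1 and the triangle inequality imply
$$\|a^j-\mu\|\le\|a^{j+1}-\mu\|+2\|b\|+2\|\mu^\circ-\mu\|+\sqrt\chi.$$
We have $|\mu_t^\circ-\mu_t|\le Q(r-2)_+$. By (5), $\|\mu^\circ-\mu\|^2_{(j+1)}\le1/n\le\nu^2$ and $\frac{2^{j+1}}T\mathbb E\chi\le4\eta\le64\nu^2$. Minkowski's inequality now gives $e_j\le e_{j+1}+12\nu$, and so $e_0\le12m\nu$. ∎

## 4. Gradient tracking algorithm

Passing every coordinate of every gradient to Algorithm 1 would cost a power of $d$. Using empirical gradients instead is not safe. For example, let $x=(e_1+e_j)/\sqrt2$, with $j$ uniform on $\{2,\dots,d\}$ and $d\gg n$. A vector of norm at most $\sqrt{2n}$ can have margin $1$ on the whole sample and margin $0$ on almost all of the population. When $n\approx\epsilon^{-2}$, a descent method can travel this far.

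We therefore use a sample only as a supply of features. The gradient estimate is a linear combination of the sampled vectors $x_i$. Its coefficients are learned online from **one** scalar query per round. The construction has three ingredients.

**One-bit projections.** Put $\sigma_v(x)=\|x\|\operatorname{sign}(v^Tx)$. Then $|\sigma_v(x)|\le1$, and for $v\sim\mathcal N(0,I_d)$,
$$\mathbb E[v\,\sigma_v(x)]=\sqrt{2/\pi}\;x.\tag{6}$$

**Blocks of time.** The query points are $w_1=0,w_2,\dots,w_T$. Each may depend on earlier estimates and on independent randomness. Put
$$D=\sum_{t<T}\|w_{t+1}-w_t\|^2.$$
A *block* $B$ is a dyadic interval of $\{1,\dots,T\}$, and $s(B)$ is its first element. The blocks form a binary tree with root $B_0$, and each $t$ lies in $m$ blocks.

Let $\delta_{B_0}=0$, and let $\delta_B=w_{s(B)}-w_{s(B^+)}$ if $B$ has parent $B^+$. This vector is zero for a left child, and is a sum of $|B|$ consecutive steps for a right child. Telescoping and the Cauchy–Schwarz inequality give
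$$w_t=\sum_{B\ni t}\delta_B,\qquad \sum_B\frac{\|\delta_B\|^2}{|B|}\le mD.\tag{7}$$
We will add noise to each $\delta_B$, as in tree aggregation (Dwork et al., 2010).

**Shifts of the loss.** Let $\rho=G/(L\sqrt T)$ and $M=\lceil16T^{3/2}\rceil$. Let $\operatorname{fold}:\mathbb Z\to\mathbb Z$ be the $4M$-periodic function equal to $k$ on $[-M,M]$ and to $2M-k$ on $[M,3M]$. Put
$$\psi(k,y)=\ell'(\rho\operatorname{fold}(k),y).$$
Let $\varphi(k,y)\in[-1,1]^{8M}$ be the vector with entries
$$\frac{\psi(k+u,y)}G\quad\text{and}\quad\frac{\psi(k+u+1,y)-\psi(k+u,y)}{L\rho},\qquad u=0,\dots,4M-1.$$
Adding a fixed integer to $k$ permutes these entries, by a permutation that does not depend on $k$.

On $\mathbb R^{8M}$ we use the norm $|\cdot|=\|\cdot\|_p$ with $p=2\ln(8M)\le10m$. It is invariant under permutations, and $\|\phi\|_\infty^2\le|\phi|^2\le3\|\phi\|_\infty^2$. The function $\Phi=\frac12|\cdot|^2$ is $(p-1)$-smooth in this norm (Beck, 2017, Example 5.11). Hence, for $\|\phi\|_\infty\le1$ and $a\in\mathbb R$,
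$$|\Theta+a\phi|^2\le|\Theta|^2+2a\,\nabla\Phi(\Theta)^T\phi+3pa^2.\tag{8}$$

Algorithm 2 runs a $p$-norm least mean squares filter on these features. Below, $[a]$ is an integer nearest to $a$, chosen by a fixed rule.

> **Algorithm 2: Gradient tracker**
>
> Set $\beta=3pm+1$ and $\gamma^2=6000\beta m^5G^2/(nL^2)$. Draw $\mathcal S=(\xi_i)_{i\le n}\sim P^n$, and start an independent copy of Algorithm 1.
>
> On receiving $w_t$:
> 1. For each $B$ with $s(B)=t$, draw $z_B\sim\mathcal N(0,\gamma^2|B|I_d)$. Set $\hat\delta_B=\delta_B+z_B$, and set $\Theta_{B,i}=0$ for all $i$.
> 2. With $k_t(x)=\sum_{B\ni t}[x^T\hat\delta_B/\rho]$, compute $c_{t,i}=\sum_{B\ni t}\nabla\Phi(\Theta_{B,i})^T\varphi(k_t(x_i),y_i)$.
> 3. Output $\hat\nabla_t=\frac1n\sum_ic_{t,i}x_i$.
> 4. Draw $v_t\sim\mathcal N(0,I_d)$, and put $\hat\mu_t=\frac1n\sum_ic_{t,i}\sigma_{v_t}(x_i)$.
> 5. Send $q_t(\xi)=\ell'(w_t^Tx,y)\sigma_{v_t}(x)/G$ to Algorithm 1. Let $a_t$ be $G$ times the answer.
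> 6. For all $B\ni t$ and all $i$, add $\beta^{-1}(a_t-\hat\mu_t)\phi_t(\xi_i)$ to $\Theta_{B,i}$, where $\phi_t(\xi)=\sigma_{v_t}(x)\varphi(k_t(x),y)$.

### 4.1. Error analysis

We may assume $\mathbb ED<\infty$, since otherwise Theorem 6 is trivial. From now on $P_n$ averages over $\mathcal S$. Define
$$o_B(x)=[x^Tz_B/\rho],\qquad k^\circ_t(x)=k_t(x)-\sum_{B\ni t}o_B(x),$$
$$\mu_t=P\big[\sigma_{v_t}(x)\ell'(w_t^Tx,y)\big],\qquad \tilde\mu_t=P\big[\sigma_{v_t}(x)\psi(k_t^\circ(x),y)\big].$$

**Property 3.** $\|\tilde\mu-\mu\|\le2mG+L\sqrt D/8$.

*Proof.* By (7), $|\rho k^\circ_t(x)-w_t^Tx|\le m\rho$. Also $|\psi(k,y)-\ell'(\rho k,y)|\le2G|k|/M$ for every $k$, because the left side vanishes for $|k|\le M$. Using $\|w_t\|\le\sqrt{TD}$,
$$|\tilde\mu_t-\mu_t|\le Lm\rho+\frac{2G}M\Big(\frac{\|w_t\|}\rho+m\Big)\le\frac{2mG+L\sqrt D/8}{\sqrt T}.\qquad∎$$

For any $\alpha\in\mathbb R^T$, let $\alpha_B$ be its restriction to $B$, and put
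$$V_B(\xi)=\sum_{t\in B}\alpha_t\phi_t(\xi),\qquad \Psi_B(\xi)=\min\{|V_B(\xi)|^2,1\}.$$
The next lemma compares the population with the sample on one block. Only movement inside the block enters the bound. Earlier movement, however much it has overfitted the sample, merely permutes the entries of $V_B(\xi)$. The proof uses PAC-Bayesian Gaussian smoothing, as in Langford and Shawe-Taylor (2002) and Oliveira (2016).

**Lemma 4.** *For each block $B$ there is a random variable $U_B$ such that, simultaneously for all $\alpha$,*
$$P\Psi_B\le4P_n|V_B|^2+2\|\alpha_B\|^2+U_B,$$
*and*
$$\mathbb EU_B\le\frac{18p|B|}n+\frac2{n\gamma^2}\sum_{B'\subsetneq B}\frac{\mathbb E\|\delta_{B'}\|^2}{|B'|}.$$

*Proof.* Write $V'_B,\Psi'_B$ for the functions formed with coefficients $\alpha'\in\mathbb R^B$. Define
$$Y=\mathbb E_{\alpha'\sim\mathcal N(0,I/n)}\exp\big(\tfrac n2P\Psi'_B-nP_n\Psi'_B\big).$$
Let $\mathbb E'$ denote expectation over $\alpha'\sim\mathcal N(\alpha_B,I/n)$. This law has relative entropy $n\|\alpha_B\|^2/2$ with respect to $\mathcal N(0,I/n)$. The Donsker–Varadhan inequality therefore gives, for every $\alpha$,
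$$\mathbb E'P\Psi'_B\le2\,\mathbb E'P_n\Psi'_B+\|\alpha_B\|^2+\frac2n\ln Y.$$
Applying (8) to one coordinate of $\alpha'-\alpha_B$ at a time gives, pointwise,
$$\mathbb E'|V'_B|^2\le|V_B|^2+\frac{3p|B|}n,\qquad \mathbb E'|V'_B-V_B|^2\le\frac{3p|B|}n.$$
Moreover, $\Psi_B\le2\Psi_B'+2|V'_B-V_B|^2$ and $\Psi'_B\le|V_B'|^2$. Together these prove the first claim with
$$U_B=(18p|B|+4\ln Y)/n.$$

It remains to bound $\mathbb E\ln Y$. The blocks containing $B$ contribute the same integer to $k_t(x)$ for all $t\in B$, so they do not affect $|V'_B(\xi)|$. Hence $Y$ is a function of $\mathcal S$, $(v_t)_t$ and $\hat\delta=(\hat\delta_{B'})_{B'\subsetneq B}$ alone. For fixed values of $(v_t)_t$ and $\hat\delta$, the inequality $e^{-u}\le1-u/2$ on $[0,1]$ gives
$$\mathbb E_{\mathcal S}Y\le1.\tag{9}$$

Let $\varpi_{B'}$ be the density of $z_{B'}$, and put
$$\mathcal R=\prod_{B'\subsetneq B}\frac{\varpi_{B'}(\hat\delta_{B'})}{\varpi_{B'}(z_{B'})}.$$
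Fix all randomness except $z=(z_{B'})_{B'\subsetneq B}$. Each $\delta_{B'}$ depends only on the noise of blocks starting before $s(B')$. The map $z\mapsto\hat\delta$ is therefore a triangular system of translations, and it preserves Lebesgue measure. It follows that the conditional expectation of $\mathcal RY$ is
$$\int Y(\mathcal S,v,\hat\delta)\prod_{B'\subsetneq B}\varpi_{B'}(\hat\delta_{B'})\,d\hat\delta.$$
Since $\mathcal S$ and $v$ are independent, (9) gives $\mathbb E[\mathcal RY]\le1$. By Jensen's inequality and the independence of $z_{B'}$ and $\delta_{B'}$,
$$\mathbb E\ln Y\le-\mathbb E\ln\mathcal R=\sum_{B'\subsetneq B}\frac{\mathbb E\|\delta_{B'}\|^2}{2\gamma^2|B'|}.\qquad∎$$

Lemma 4 controls only a truncated square. The function $V_B$ could still be very large on a part of the population which the sample misses. On that part we split $B$ and pass to its children, in the manner of a Calderón–Zygmund decomposition. This gives the main inequality of the paper.

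**Lemma 5.** *Let $\mathcal Q(\alpha)=\|\alpha\|^2+\sum_BP_n|V_B|^2$. There is a random variable $\Gamma\ge0$ such that*
$$\alpha^T\tilde\mu\le\Gamma+\tfrac12\mathcal Q(\alpha)\quad\text{for all }\alpha\in\mathbb R^T,$$
*and*
$$2\beta\,\mathbb E\Gamma\le Cm^{12}G^2\Big(1+\frac Tn\Big)+\frac{L^2}{16}\mathbb ED.$$

*Proof.* Let $S_B=3\|\alpha_B\|^2+\sum_{B'\subseteq B}\Psi_{B'}$. We first show by induction that, pointwise,
$$2|V_B|\le1+S_B.\tag{10}$$
For $B=\{t\}$, we have $2|V_B|\le1+|V_B|^2\le1+3\alpha_t^2$. Now let $B$ have children $B_1,B_2$. If $|V_B|\le1$, then $2|V_B|\le1+\Psi_B$. Otherwise $\Psi_B=1$, and
$$2|V_B|\le2|V_{B_1}|+2|V_{B_2}|\le2+S_{B_1}+S_{B_2}=1+S_B.$$
This proves (10). Considering the cases $|V_B|\le1$ and $|V_B|>1$ again, we also obtain
$$2\theta|V_B|\le\theta^2+2S_B\qquad(0\le\theta\le1).\tag{11}$$

Next we remove the noise. Fix $\xi$ and omit it from the notation. With $O_B=\sum_{B'\supsetneq B}o_{B'}$, telescoping gives
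$$\psi(k_t^\circ)=\psi(k_t)+\sum_{B\ni t}\big(\psi(k_t-O_B-o_B)-\psi(k_t-O_B)\big).$$
Multiply by $\alpha_t\sigma_{v_t}(x)$ and sum over $t$. The first term contributes at most $G|V_{B_0}|$. The contribution of a block $B$ can be bounded in two ways.

- It is $G$ times the difference of two entries of $V_B$, so it is at most $2G|V_B|$.
- Up to sign, it is $L\rho$ times a sum of $|o_B|$ entries of the second kind. Since $|[a]|\le2|a|$, it is at most $2L|x^Tz_B|\,|V_B|$.

Put $\theta_B=\min\{1,L|x^Tz_B|/G\}$ and $Z=\sum_BP\theta_B^2$. By (10), (11) and $\sum_BS_B\le mS_{B_0}$,
$$\alpha^T\tilde\mu\le G\,P\Big[|V_{B_0}|+\sum_B2\theta_B|V_B|\Big]\le G\big(1+Z+3m\,PS_{B_0}\big).$$
Lemma 4 gives $PS_{B_0}\le5m\,\mathcal Q(\alpha)+U$, where $U=\sum_BU_B$. Taking $\alpha=0$ shows that $U\ge0$. Thus, for all $\alpha$,
$$\alpha^T\tilde\mu\le G\big(1+Z+3mU+15m^2\mathcal Q(\alpha)\big).$$
Apply this to $\alpha/(30m^2G)$. Since $\mathcal Q$ is homogeneous of degree two, the first claim follows with
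$$\Gamma=30m^2G^2(1+Z+3mU).$$

Finally, $\sum_B|B|=mT$, and each block is contained in at most $m$ blocks. By Lemma 4 and (7),
$$\mathbb EZ\le\frac{mTL^2\gamma^2}{G^2},\qquad \mathbb EU\le\frac{18pmT}n+\frac{2m^2\,\mathbb ED}{n\gamma^2}.$$
In the resulting bound on $2\beta\,\mathbb E\Gamma$, the coefficient of $\mathbb ED$ is $360\beta m^5G^2/(n\gamma^2)\le L^2/16$. The other terms are bounded using $p\le10m$ and $\beta\le31m^2$. ∎

**Theorem 6.** *Under (3), Algorithm 2 uses $(m+1)n$ samples. For any adaptively chosen points $w_1=0,w_2,\dots,w_T$, it satisfies*
$$\mathbb E\sum_{t=1}^T\|\hat\nabla_t-\nabla f(w_t)\|^2\le A+L^2\,\mathbb ED,\qquad A:=C\Lambda^{12}G^2\Big(1+\frac Tn\Big)^2.$$

*Proof.* Take $\alpha=(a-\hat\mu)/\beta$. This random choice is allowed, as Lemma 5 holds for all $\alpha$ at once. The final value of $\Theta_{B,i}$ is then $V_B(\xi_i)$. Summing (8) over all updates gives
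$$\sum_BP_n|V_B|^2\le2\alpha^T\hat\mu+3pm\|\alpha\|^2.$$
By Lemma 5, $\alpha^T(\tilde\mu-\hat\mu)\le\Gamma+\frac\beta2\|\alpha\|^2$. Properties 1 and 3 then give
$$\|\hat\mu-\mu\|\le\|a-\mu\|+4mG+\tfrac14L\sqrt D+\sqrt{2\beta\Gamma}.$$
By Lemma 2, $\mathbb E\|a-\mu\|^2\le CG^2m^2(T/n+\Lambda^2T^2/n^2)$. Squaring the last display and using Lemma 5, we obtain
$$\mathbb E\|\hat\mu-\mu\|^2\le\tfrac12A+\tfrac12L^2\,\mathbb ED.$$

Now condition on everything drawn before $v_t$. This fixes $w_t$ and all $c_{t,i}$, so by (6),
$$\mathbb E_{v_t}[v_t(\hat\mu_t-\mu_t)]=\sqrt{2/\pi}\,\big(\hat\nabla_t-\nabla f(w_t)\big).$$
The coordinates of $v_t$ are orthonormal random variables. Bessel's inequality gives
$$\|\hat\nabla_t-\nabla f(w_t)\|^2\le\frac\pi2\,\mathbb E_{v_t}(\hat\mu_t-\mu_t)^2.$$
Sum over $t$, take expectations, and use $\pi/2\le2$. ∎

## 5. Tracked proximal gradient algorithm

We now run the proximal gradient method on the tracked gradients. Early iterations average more estimates. Together with the stopping rule, this provides the second condition in (4).

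> **Algorithm 3: Tracked proximal gradient algorithm (TPGA)**
>
> **Input:** $N,n\in\mathbb Z_{>0}$ and $\tau>0$.
>
> Let $T$ be the least power of two with $T\ge N(2+\ln N)$. Start Algorithm 2, and set $w^1=0$.
>
> For $k=1,\dots,N$:
> 1. Query Algorithm 2 at $w^k$ for $\lceil N/k\rceil$ rounds, and let $\bar\nabla^k$ be the average output.
> 2. Compute $w^{k+1}\in\operatorname{prox}_{g/(4L)}\big(w^k-\bar\nabla^k/(4L)\big)$.
> 3. If $L^2\sum_{i\le k}\|w^{i+1}-w^i\|^2\le k\tau^2$ or $k=N$, set $K=k$ and stop.
>
> **Output:** $\bar w=w^{R+1}$, with $R$ uniform on $\{1,\dots,K\}$.

### 5.1. Convergence analysis

Inequalities (12) and (13) below are standard for inexact proximal gradient steps; see Xu et al. (2019b).

**Theorem 7.** *With $A$ as in Theorem 6, the output of TPGA satisfies*
$$\mathbb E\operatorname{dist}(0,\partial h(\bar w))^2\le50\tau^2+\frac{104(A+L\Delta)}N,$$
$$\Pr\Big(h(\bar w)>h(0)+\frac{\tau^2}L\Big)\le\frac{A+L\Delta}{N\tau^2}.$$

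*Proof.* For the analysis, continue the run through all $N$ iterations. This takes at most $T$ rounds, and we repeat the last query in any remaining rounds. Put
$$e^k=\bar\nabla^k-\nabla f(w^k),\qquad s^k=w^{k+1}-w^k,$$
$$D_k=\sum_{i\le k}\|s^i\|^2,\qquad W=\sum_{k\le N}\lceil N/k\rceil\,\|e^k\|^2.$$
Then $\sum_{i\le k}\|e^i\|^2\le kW/N$ for every $k$.

Comparing $w^{k+1}$ with $w^k$ in the proximal problem gives
$$g(w^{k+1})+(\bar\nabla^k)^Ts^k+2L\|s^k\|^2\le g(w^k).$$
By smoothness of $f$ and Young's inequality,
$$h(w^{k+1})\le h(w^k)+\frac{\|e^k\|^2}{2L}-L\|s^k\|^2.\tag{12}$$
The optimality condition $-\bar\nabla^k-4Ls^k\in\partial g(w^{k+1})$ gives
$$\operatorname{dist}(0,\partial h(w^{k+1}))\le\|e^k\|+5L\|s^k\|.\tag{13}$$
Summing (12), we obtain
$$L\big(h(w^{k+1})-h(0)\big)\le\frac{kW}{2N}-L^2D_k.\tag{14}$$
In particular, $L^2D_N\le L\Delta+W/2$.

The answers $a_t$ are square integrable, the features are bounded, and $\nabla\Phi$ grows linearly. By induction, each $\hat\nabla_t$ is square integrable, so $\mathbb EW<\infty$. Convexity of $\|\cdot\|^2$ and Theorem 6 give $\mathbb EW\le A+L^2\,\mathbb ED_N$. Hence
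$$\mathbb EW\le2(A+L\Delta),\qquad L^2\,\mathbb ED_N\le2(A+L\Delta).$$

By (13) and the stopping rule,
$$\frac1K\sum_{k\le K}\operatorname{dist}(0,\partial h(w^{k+1}))^2\le\frac{2W}N+\frac{50L^2D_K}K\le\frac{2W}N+50\tau^2+\frac{50L^2D_N}N.$$
Taking expectations proves the first claim.

For every $k\le K$, the stopping rule ensures $L^2D_k\ge(k-1)\tau^2$. If $W\le2N\tau^2$, then (14) gives $h(w^{k+1})\le h(0)+\tau^2/L$ for all these $k$. Markov's inequality proves the second claim. ∎

**Corollary 8.** *Assume (3), and let $0<\epsilon\le G$. TPGA finds a point satisfying (4) with*
$$\tilde O\Big(\frac{G^2+G\sqrt{L\Delta}}{\epsilon^2}\Big)\ \text{samples}\qquad\text{and}\qquad\tilde O\Big(\frac{G^2+L\Delta}{\epsilon^2}\Big)\ \text{proximal operations}.$$
*The hidden factors are polynomial in $\ln(2X)$, where $X=(G^2+L\Delta)/\epsilon^2$, and do not depend on $d$. For fixed $G,L,\Delta$, the remaining work is $\tilde O(d\epsilon^{-4}+\epsilon^{-7})$ scalar operations and evaluations of $\ell'$.*

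*Proof.* Take $\tau=\epsilon/10$ and $n=\lceil NG/\sqrt{G^2+L\Delta}\,\rceil$. Since $n\le N$ and $T\le2N(2+\ln N)$,
$$A+L\Delta\le C(G^2+L\Delta)\ln^{14}(2N).$$
Choose $N=\lceil C'X\ln^{14}(2X)\rceil$ with a large universal constant $C'$. Then $(A+L\Delta)/N\le10^{-4}\epsilon^2$, and Theorem 7 with Jensen's inequality gives (4).

The algorithm uses $(m+1)n$ samples and at most $N$ proximal operations. Each of its at most $T$ rounds costs $O(mn(d+M))$ further operations, and $M=O(T^{3/2})$. ∎

## 6. Application

Metel and Takeda (2019, Section 6) study binary classification with $y\in\{-1,1\}$ and $\ell(a,y)=\mathcal L(ya)$. They use the Lorenz loss and the log-sum penalty,
$$\mathcal L(v)=\ln\big(1+(1-v)_+^2\big),\qquad g(w)=\kappa_1\sum_{i=1}^d\ln\big(1+|w_i|/\kappa_2\big),\tag{15}$$
with $\kappa_1,\kappa_2>0$. In this section, $w_i$ is the $i$th coordinate of $w$. A gradient call returns the gradient of the loss of one sample at one point.

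**Corollary 9.** *For (15) with $\|x\|\le1$ and $\epsilon\le1$, a point satisfying (4) can be found in polynomial time with $\tilde O(\epsilon^{-2})$ gradient calls and proximal operations. These two bounds are independent of $d$, $\kappa_1$, $\kappa_2$ and $P$.*

*Proof.* We have $|\mathcal L'|\le1$, and $\mathcal L'$ is $2$-Lipschitz (Metel and Takeda, 2019, proof of Property 11). Since $h\ge0$, we may take $\Delta=h(0)=\ln2$.

A gradient call at the origin returns $\mathcal L'(0)yx=-yx$. The example $(yx,1)$ has the same loss function as $(x,y)$, so one call supplies one sample. Now apply Corollary 8. ∎

The same conversion from samples to gradient calls applies to any known margin loss with $\mathcal L'(0)\ne0$, including the sigmoid and Savage losses.

A standard two-point argument gives the matching lower bound. It needs $\kappa_1<\kappa_2$, since otherwise the origin is stationary for every $P$. The experiments of Metel and Takeda use $\kappa_1=1/d$ and $\kappa_2=1$.

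**Theorem 10.** *Fix $d\ge1$ and $0<\kappa_1<\kappa_2$. Any algorithm which achieves (4) for (15), under every distribution with $\|x\|\le1$, needs $\Omega(\epsilon^{-2})$ samples as $\epsilon\to0$.*

*Proof.* Let $x=e_1$ and $\Pr(y=1)=\theta$, so that
$$h_\theta(w)=\theta\mathcal L(w_1)+(1-\theta)\mathcal L(-w_1)+g(w).$$
For $\epsilon\le1$, (4) and Markov's inequality place the output, with probability at least $0.89$, in
$$\mathcal A_\theta=\{w: g(w)\le2,\ \operatorname{dist}(0,\partial h_\theta(w))\le10\epsilon\}.$$
The set $\{g\le2\}$ is compact, and $\mathcal L'(u)+\mathcal L'(-u)<0$ for all $u$. Hence $|\mathcal L'(w_1)+\mathcal L'(-w_1)|\ge c$ on this set, for some $c>0$.

Fix $\theta_0<1$ with $2\theta_0-1>\kappa_1/\kappa_2$, and put $\theta_1=\theta_0+21\epsilon/c$. For small $\epsilon$, the sets $\mathcal A_{\theta_0}$ and $\mathcal A_{\theta_1}$ are disjoint:

- If $w_1=0$, the first coordinate of any subgradient of either objective is at most $1-2\theta_0+\kappa_1/\kappa_2<-10\epsilon$.
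- If $w_1\ne0$ and $g(w)\le2$, both objectives are differentiable in $w_1$, and their partial derivatives differ by at least $21\epsilon$.

The laws of $n$ samples under $\theta_0$ and $\theta_1$ must therefore have total variation distance at least $0.78$. Their relative entropy is $O(n\epsilon^2)$, so Pinsker's inequality gives $n=\Omega(\epsilon^{-2})$. ∎

## 7. Conclusion and future research

For linear models with a smooth Lipschitz loss, $\tilde O(\epsilon^{-2})$ samples suffice to find an $\epsilon$-stationary point in polynomial time, for any closed regularizer and in any dimension. This matches the lower bound up to logarithmic factors, and it determines the gradient call complexity of the classification problem studied by Metel and Takeda (2019). Theorem 6 does not depend on how the query points are chosen, so it can also supply gradients to other first-order methods.

We do not know whether the same sample bound can be reached with $\tilde O(d\epsilon^{-3})$ arithmetic, or whether polynomial-time methods need the term $G\sqrt{L\Delta}$ in Corollary 8.

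## References

Allen-Zhu, Z. How to make the gradients small stochastically: even faster convex and nonconvex SGD. *NeurIPS*, 2018.

Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., and Woodworth, B. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

Arora, R., Bassily, R., González, T., Guzmán, C., Menart, M., and Ullah, E. Faster rates of convergence to stationary points in differentially private optimization. *ICML*, 2023. arXiv:2206.00846.

Bassily, R., Nissim, K., Smith, A., Steinke, T., Stemmer, U., and Ullman, J. Algorithmic stability for adaptive data analysis. *STOC*, 2016.

Beck, A. *First-Order Methods in Optimization*. SIAM, 2017.

Dwork, C., Naor, M., Pitassi, T., and Rothblum, G. Differential privacy under continual observation. *STOC*, 2010.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., and Roth, A. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.

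Fang, C., Li, C. J., Lin, Z., and Zhang, T. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

Foster, D., Sekhari, A., and Sridharan, K. Uniform convergence of gradients for non-convex learning and optimization. *NeurIPS*, 2018.

Foster, D., Sekhari, A., Shamir, O., Srebro, N., Sridharan, K., and Woodworth, B. The complexity of making the gradient small in stochastic convex optimization. *COLT*, 2019.

Gribelyuk, E., Lin, H., Lyu, X., Majid, M., Woodruff, D. P., Yu, H., and Zhou, S. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699, 2026.

Jung, C., Ligett, K., Neel, S., Roth, A., Sharifi-Malvajerdi, S., and Shenfeld, M. A new analysis of differential privacy's generalization guarantees. *ITCS*, 2020.

Kivinen, J., Warmuth, M., and Hassibi, B. The $p$-norm generalization of the LMS algorithm for adaptive filtering. *IEEE Transactions on Signal Processing*, 2006.

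Langford, J. and Shawe-Taylor, J. PAC-Bayes and margins. *NeurIPS*, 2002.

Mei, S., Bai, Y., and Montanari, A. The landscape of empirical risk for nonconvex losses. *Annals of Statistics*, 2018.

Metel, M. R. and Takeda, A. Simple stochastic gradient methods for non-smooth non-convex regularized optimization. *ICML*, 2019. arXiv:1901.08369.

Mironov, I. Rényi differential privacy. *CSF*, 2017.

Nguyen, L., Liu, J., Scheinberg, K., and Takáč, M. SARAH: a novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.

Oliveira, R. I. The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields*, 2016.

Rockafellar, R. T. and Wets, R. J.-B. *Variational Analysis*. Springer, 2009.

Steinke, T. and Ullman, J. Interactive fingerprinting codes and the hardness of preventing false discovery. *COLT*, 2015.

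Xu, Y., Qi, Q., Lin, Q., Jin, R., and Yang, T. Stochastic optimization for DC functions and non-smooth non-convex regularizers with non-asymptotic convergence. *ICML*, 2019a. arXiv:1811.11829.

Xu, Y., Jin, R., and Yang, T. Non-asymptotic analysis of stochastic methods for non-smooth non-convex regularized problems. *NeurIPS*, 2019b. arXiv:1902.07672.
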